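# Perplexity Credits a Copying Transformer with Only log N Nats of Its Prompt

Claude

*Autonomous unpublished manuscript*

## Abstract

In the copy task the prompt contains the answer, so an ideal model has zero log-perplexity on every input. Veličković et al. (2026) showed that a compact decoder-only Transformer which copies one long string confidently must assign low perplexity to some string that it gets wrong. We determine how much credit perplexity can give such a model for reading its prompt at all. For every compact Transformer with Lipschitz components and a softmax output, the probabilities of copying the $2^N$ bitstrings of length $N$ sum to at most $N^C$. Hence a model that **never sees the prompt** does as well on **every** string, up to $C\log N/N$ in log-perplexity. The result allows any fixed depth, arbitrary bounded position encodings and exact real arithmetic. It is tight: one attention head can exceed any prescribed power of $N$. It fails if Lipschitz continuity is weakened to Hölder continuity with any exponent below one.

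## 1 Introduction

Log-perplexity is a code length per token. A model that assigns probability $p$ to an $N$-token answer describes that answer in $-\log p$ nats. Without a prompt, these probabilities sum to at most one. This is Kraft's inequality, and it keeps expected code length above the entropy of the data. A prompt lifts the restriction. If the prompt is the answer itself, every string may receive probability one, and the sum may reach $2^N$. The logarithm of the sum measures how much perplexity rewards a model for reading its prompt.

Veličković et al. (2026) studied perplexity on this task, using the continuity theorem of Pasten et al. (2025). From a confidently copied string $\boldsymbol\alpha_N$, they construct a miscopied string $\boldsymbol\beta_N$ of almost the same perplexity. Their argument concerns the neighbourhood of one string. It leaves open that perplexity rewards copying on an exponentially large set of well-separated strings, such as an error-correcting code.

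We rule this out and find the exact order of the reward. Our contributions are as follows.

1. We prove that the copy probabilities of a compact Lipschitz Transformer sum to at most $N^C$ (Theorem 3.1). No assumption is made about its accuracy or its training.
2. We deduce that its expected log-perplexity is at least $(H-C\log N)/N$ on *every* test distribution of entropy $H$. We also determine, up to polynomial factors, how many low-perplexity failures there can be.
3. We show that the order $\log N$ is attained by one attention head with a linear readout (Proposition 3.4).
4. We show that continuity cannot yield the theorem. A Hölder readout allows a sum of $e^{N^{\Omega(1)}}$. A general predictor on which each bit has influence $O(1/N)$ allows $e^{\Omega(N)}$ (Proposition 3.5).

## 2 Related work

**Perplexity and confidence.** Fang et al. (2025) trace the failures of long-context perplexity to averaging over tokens. Veličković et al. (2026), the closest work to ours, prove such a failure for copying. Hahn (2020) bounds the influence of one token on a soft-attention encoder and derives chance-level cross-entropy for parity. Chiang and Cholak (2022) show that this can coexist with perfect accuracy. Xiang (2026) bounds the decay of a prompt's influence during generation. Influence bounds control the loss when the input bits are independent. Our bound holds under arbitrary dependence.

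**Limits on copying.** Jelassi et al. (2024) and Guo et al. (2026) construct copying Transformers whose resources grow with the target length. Barbero et al. (2024) explain copying failures through representational collapse. Meyer et al. (2026) bound the number of sequences that a Transformer can generate, under finite-precision assumptions. We assume exact arithmetic, where greedy decoding can copy every string of arbitrarily large lengths (Section 3.4). We know of no earlier polynomial bound on the sum of copy probabilities in this setting.

**Methods.** Our sum resembles the normalising constant of Shtarkov (1987), and our lower bound uses the logarithmic cost of a real parameter (Rissanen, 1984). The upper bound borrows four ideas:

- the splitting of Markov chains (Nummelin, 1978);
- the area theorem for erasure channels (Ashikhmin et al., 2004);
- decorrelation by revealing random coordinates (Montanari, 2008; Raghavendra and Tan, 2012);
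- telescoping over scales, as in the study of algorithmic stability (Bousquet et al., 2020).

Revealing coordinates at a single scale gives errors polynomial in $N$, as in the mean-field bounds of Jain et al. (2019). Our main new step is a self-bounding inequality that reduces the cost to $O(1)$ per scale.

## 3 Log-perplexity on the copy task cannot fall far below entropy

### 3.1 Preliminaries

We write bits as $\pm1$. The only other token is the stop symbol $\#$, which has numerical value $0$ when one is needed. Logarithms are natural. The letters $C,c$ denote positive constants that depend only on the model and may change between occurrences.

We use the model of Pasten et al. (2025). On input $z_1\cdots z_n$, set $h^0_j=e(z_j,j)$. For $l=1,\dots,L$, set

$$
h_j^l=F_l\left(\frac{\sum_{i\le j}w^l_{ij}\,v_l(h_i^{l-1})}{\sum_{i\le j}w^l_{ij}},\ h_j^{l-1}\right),
\qquad
w^l_{ij}=w_l\big(h_i^{l-1},h_j^{l-1},p_l(i,j)\big)>0 .
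$$

The next-token distribution is $T(z)=P(h_n^L)$. The maps $w_l,v_l,F_l,P$ are continuous, and all vectors have a fixed finite dimension. The Transformer is **compact** if the embedding $e$ and the position encodings $p_l$ are bounded. Multiple heads can be simulated by additional layers.

We call a compact Transformer **regular** if $w_l,v_l,F_l,P$ are locally Lipschitz and there is an $\varepsilon>0$ with $T(z)(\pm1)\ge\varepsilon$ for all $z$. Veličković et al. also assume this floor, and it is automatic for a softmax output at a fixed positive temperature. Regularity covers softmax attention with RoPE or bounded absolute embeddings, ReLU and GELU networks, and normalisation layers with a positive stabilising constant.

For $x\in\{\pm1\}^N$, define

$$
P_T(x)=\prod_{k=1}^N T(x\#x_1\cdots x_{k-1})(x_k),\qquad
\mathrm{pplx}_T(x)=-\frac1N\log P_T(x),\qquad
Z_N(T)=\sum_xP_T(x).
$$

Thus $P_T(x)$ is the probability that stochastic sampling copies $x$, and $\mathrm{pplx}_T$ is the usual teacher-forced log-perplexity. Veličković et al. use the teacher-forced loss in their Corollary 3.7, but condition on the model's greedy outputs in their Lemma 3.1. The two definitions agree on every correctly copied string. On miscopied strings, our statements concern the teacher-forced one.

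### 3.2 A Kraft inequality for copying

**Theorem 3.1 (Kraft inequality).** *For every regular Transformer $T$ there is a constant $C$ such that $Z_N(T)\le N^C$ for all $N\ge2$.*

The proof occupies Section 4. We first record its consequences.

**Corollary 3.2.** *Let $T$ be regular and $N\ge2$.*

*(a) There is a distribution $Q_N$ on $\{\pm1\}^N$, which receives no prompt, such that for every $x$,*

$$-\frac1N\log Q_N(x)\le\mathrm{pplx}_T(x)+\frac{C\log N}{N}.$$

*(b) Every random string $X\in\{\pm1\}^N$ satisfies $\mathbb E\,\mathrm{pplx}_T(X)\ge (H(X)-C\log N)/N$.*

*(c) At most $N^Ce^{\lambda N}$ strings have log-perplexity at most $\lambda$.*

*(d) On any nonempty test set $S\subseteq\{\pm1\}^N$, sampling copies correctly with average probability at most $N^C/|S|$.*

*Proof.* For (a), take $Q_N=P_T/Z_N(T)$. The inequality $\mathbb E[-\log Q_N(X)]\ge H(X)$ then reads

$$
H(X)-N\,\mathbb E\,\mathrm{pplx}_T(X)\le\log Z_N(T),\tag{1}
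$$

which gives (b). For (c) and (d), restrict the sum defining $Z_N(T)$ to the strings in question. ∎

In both (a) and (b), the smallest valid error term is exactly $N^{-1}\log Z_N(T)$. For (a), exponentiate and sum over $x$. For (b), take $X\sim Q_N$.

**Remark 3.3 (The number of failures).** Part (c) limits how many strings can play the role of $\boldsymbol\beta_N$, and it is tight up to polynomial factors. Given $0<\lambda<\log2$, let $\gamma<1/2$ have binary entropy $\lambda$. Consider the model that always predicts $+1$ with probability $1-\gamma$ and $-1$ with probability $\gamma$. It copies the all-plus string with confidence $1-\gamma$. For large $N$, the strings with $\lfloor\gamma N\rfloor$ minus signs are all miscopied and have log-perplexity at most $\lambda$. There are at least $ce^{\lambda N}/N$ of them.

### 3.3 The logarithm is attained

In the examples below, a model computes a scalar $u$ and emits the bit $\tau$ with probability $e^{\tau u}/(2\cosh u)$.

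**Proposition 3.4 (Tightness).** *For every integer $d\ge2$ there is a regular Transformer $T$ with one layer, one head and a linear readout such that*

$$
\log Z_N(T)\ge\Big(\frac{d-1}{6}-o(1)\Big)\log N
\qquad\text{as }N\to\infty\text{ with }d\mid N+1 .
$$

*Proof.* The values are the numerical values of the tokens. Position $j$ gives weight $2$ to positions $i\equiv j+1\pmod d$ and weight $1$ to the others. The scalar $u$ is $d+1$ times the attention output.

We apply (1) to a mixture of periodic sources. Draw $M_1,\dots,M_{d-1}$ independently and uniformly from

$$\{qN^{-1/3}:q=1,\dots,\lfloor N^{1/6}\rfloor\}.$$

Put $M_0=-\sum_{a=1}^{d-1}M_a$, and read indices modulo $d$. For large $N$, all $|M_a|\le dN^{-1/6}\le1/2$. Given $M$, let the bits $X_k$ be independent with means $M_k$.

By Hoeffding's inequality, rounding the empirical means of the residue classes recovers $M$ with probability $1-o(1)$. Fano's inequality gives

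$$
I(M;X)\ge\Big(\frac{d-1}{6}-o(1)\Big)\log N.\tag{2}
$$

Now condition on $M$. Since $d\mid N+1$, every input position $i\ne N+1$ holds a bit of mean $M_i$. The bit $X_k$ is predicted at position $j=N+k$, where $j+1\equiv k$. Its scalar $u_k$ is a linear combination of the bits with coefficients in $[0,C/N]$. Using $\sum_aM_a=0$, we obtain

$$
\mathbb Eu_k=M_k+O(1/N),\qquad \operatorname{Var}u_k=O(1/N),\qquad \operatorname{Cov}(X_k,u_k)\ge0 .
$$

The true law of $X_k$ corresponds to the scalar $u_k^*=\operatorname{artanh}M_k=M_k+O(N^{-1/2})$. The loss $\log(2\cosh u)-X_ku$ has second derivative at most one in $u$. So the excess loss of $u_k$ over $u_k^*$ is at most

$$(M_k-X_k)(u_k-u_k^*)+\tfrac12(u_k-u_k^*)^2,$$

whose expectation is at most $C/N$. Summing over $k$ gives $N\,\mathbb E\,\mathrm{pplx}_T(X)\le H(X\mid M)+C$. Combine this with (1) and (2). ∎

These models have the same width for all $d$. The exponent in Theorem 3.1 therefore cannot be bounded in terms of width and depth alone.

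### 3.4 Continuity is not enough

**Proposition 3.5.**

*(a) For each $0<\alpha<1$ there is a compact Transformer, regular except for an $\alpha$-Hölder readout, with $\log Z_N\ge cN^{1-\alpha}$ whenever $N$ is a power of two.*

*(b) For each $N$ there is a predictor with $|u_k|\le2$, whose scalars $u_k$ change by at most $32/N$ when one prompt bit is flipped, and for which $Z_N\ge e^{N/10}$.*

*Proof.* (a) For $j\ge2$, let $n(j)$ be the largest power of two strictly below $j$. Use two heads that average the numerical values of the tokens. All weights are one, except that the first head doubles the weight of position $j-n(j)$ and the second doubles that of position $n(j)+1$.

If $N$ is a power of two and $j=N+k$ with $1\le k\le N$, these positions hold $x_k$ and $\#$. The difference of the heads is therefore $a=x_k/(j+1)$. Put $u=\operatorname{sign}(a)|a|^\alpha$. Then

$$Z_N\ge\big(1+\tanh((2N+1)^{-\alpha})\big)^N\ge e^{cN^{1-\alpha}}.$$

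(b) Let $d_H$ denote relative Hamming distance. A ball of radius $1/4$ contains at most an $e^{-N/8}$ fraction of all strings. Greedy selection thus gives a code $\mathcal C$ of distance at least $1/4$ and size at least $e^{N/8}$. Set

$$u_k(x)=16\sum_{y\in\mathcal C}y_k\max\{0,\ 1/8-d_H(x,y)\}.$$

At most one summand is nonzero at each $x$, which gives both bounds on $u_k$. On codewords $u_k(x)=2x_k$, so $Z_N\ge e^{N/8}(1+e^{-4})^{-N}\ge e^{N/10}$. ∎

At $\alpha=1$, the model in (a) is regular. At these lengths it copies every string under greedy decoding, yet $Z_N\le e$. Perplexity gives this perfect copier less credit for its prompt than it gives the frequency counter of Proposition 3.4.

## 4 Revealing the prompt in random order

We now prove Theorem 3.1. The idea is to compare $T$ with predictors that see a random fraction $t$ of the string.

A Transformer's predictions fluctuate only as much as the *pairwise* correlations among the hidden bits allow. Those correlations are controlled by the rate at which conditional entropy falls with $t$. That entropy can fall only if the predictions fluctuate or are miscalibrated, and miscalibration itself costs loss. We combine these three facts at each of $O(\log N)$ scales.

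Since $Z_N\le2^N$, we may assume $N\ge16$.

### 4.1 Preliminaries

Write $f(z)=T(z)(+1)$. The following lemma, proved in Appendix A, is our only use of the architecture.

**Lemma 4.1 (Pairwise correlations control predictions).** *Let $\zeta_1\cdots\zeta_n$ be a random sequence in which each token is either a random bit or a deterministic stop symbol. Suppose that*

$$\sum_{i,i'\le j}|\operatorname{Cov}(\zeta_i,\zeta_{i'})|\le Aj^{1/5}\qquad\text{for all }j\le n.$$

*Then $\operatorname{Var}f(\zeta_1\cdots\zeta_{j-1}\sigma)\le CAj^{-9/5}$ for every $j\le n$ and every token $\sigma$.*

The last token is held fixed because it can have a large effect on the prediction. We handle that effect by cutting the answer into blocks.

Let $f_k^x(+1\mid\sigma)$ be the value of $f$ on $x\#x_1\cdots x_{k-1}$ with its last token replaced by $\sigma$. Put $f_k^x(-1\mid\sigma)=1-f_k^x(+1\mid\sigma)$. Both values are at least $\varepsilon$, so we can write

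$$
f_k^x(\tau\mid\sigma)=\varepsilon/2+(1-\varepsilon)\,g_k^x(\tau\mid\sigma),\tag{3}
$$

where $g_k^x(\cdot\mid\sigma)$ is a distribution on bits with both entries at least $\varepsilon/2$.

Given $J\subseteq\{1,\dots,N\}$, cut $\{1,\dots,N\}$ just before each element of $J$. Call the resulting nonempty intervals *blocks*. For a block $b$ with first index $k_b$, define

$$
Q_b^x(u)=2^{-|b\cap J|}\prod_{k\in b\setminus J}g_k^x(u_k\mid u_{k-1})\quad(u\in\{\pm1\}^b),
\qquad
y_b=|b|^2(N/k_b)^{1/5},
$$

with the convention $u_0=\#$. Every block starts at $1$ or at an element of $J$. Hence, for fixed $x$, $Q_b^x$ is a probability distribution on $\{\pm1\}^b$.

**Lemma 4.2 (Short blocks suffice).** *There is a set $J$ whose blocks satisfy*

$$
\sum_by_b^4\le CN\qquad\text{and}\qquad Z_N(T)\le2Z_*,\quad\text{where }Z_*=\sum_x\prod_bQ_b^x(x_b).
$$

The proof is in Appendix B. Fix this $J$, and let $X$ take the value $x$ with probability $\prod_bQ_b^x(x_b)/Z_*$. Then

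$$
\log Z_*=H(X)-\Lambda_*,\qquad\text{where }\Lambda_*=\sum_b\mathbb E\big[-\log Q_b^X(X_b)\big].\tag{4}
$$

### 4.2 Entropy curves

Give each block an independent clock, uniform on $[0,1]$ and independent of $X$. Let $S_t$ be the set of blocks whose clocks are at most $t$. Throughout, $s=1-t$.

Let $\mathcal F_t$ be generated by all clocks and by $(X_a)_{a\in S_t}$. Let $\mathcal F_t^b$ be generated by the clocks other than that of $b$ and by $(X_a)_{a\in S_t\setminus\{b\}}$. Both increase with $t$. Define the polynomial

$$\Phi(t)=\sum_bH(X_b\mid\mathcal F_t^b)\in[0,N].$$

It satisfies

$$
\int_0^1\Phi(t)\,dt=H(X),\qquad
-\Phi'(t)=\sum_{a\ne b}\mathbb E_{S_t}\,I\big(X_a;X_b\mid X_{S_t\setminus\{a,b\}}\big)\in[0,N^2].\tag{5}
$$

For the first identity, apply the chain rule in the order of the clocks and average over the clocks. For the second, differentiate $\mathbb E_{S_t}H(X_b\mid X_{S_t\setminus\{b\}})$ with respect to the inclusion probability of each $a\ne b$. Sums over $a\ne b$ run over ordered pairs.

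Define the distribution $Q_b^t$ by the same formula as $Q_b^X$, with each $g_k^X(\tau\mid\sigma)$ replaced by $\mathbb E[g_k^X(\tau\mid\sigma)\mid\mathcal F_t^b]$. Let $\mu_b^t$ be the law of $X_b$ given $\mathcal F_t^b$. We track the loss, the miscalibration and the approximation error of these predictors:

$$
\Lambda(t)=\sum_b\mathbb E[-\log Q_b^t(X_b)],\qquad
W(t)=\sum_b\mathbb E\,\mathrm{KL}(\mu_b^t\,\|\,Q_b^t),
$$

$$
R(t)=\sum_b\mathbb E\,\|\log Q_b^X-\log Q_b^t\|_\infty^2 .
$$

Since $Q_b^t$ is $\mathcal F_t^b$-measurable, and by Cauchy–Schwarz,

$$
\Lambda(t)=\Phi(t)+W(t),\qquad|\Lambda(t)-\Lambda_*|\le\sqrt{NR(t)}.\tag{6}
$$

**Lemma 4.3 (The slope bounds the error).** *If $s\ge1/N$, then $R(t)\le C\big(s+s^2\sqrt{-\Phi'(t)}\big)$.*

*Proof.* The logarithm is Lipschitz on $[\varepsilon/2,1]$. Cauchy–Schwarz within each block therefore gives

$$
R(t)\le C\sum_b|b|\sum_{k\in b}\sum_\sigma\mathbb E\operatorname{Var}\big(f_k^X(+1\mid\sigma)\mid\mathcal F_t^b\big).
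$$

The event $b\notin S_t$ has probability $s$ and is independent of $X$ and of the other clocks. On this event, $X$ has the same conditional law given $\mathcal F_t^b$ as given $\mathcal F_t$. Thus

$$
sR(t)\le C\,\mathbb E\sum_{b\notin S_t}|b|\sum_{k\in b}\sum_\sigma\operatorname{Var}\big(f_k^X(+1\mid\sigma)\mid\mathcal F_t\big).\tag{7}
$$

Fix a realisation of $\mathcal F_t$ and work with the conditional law of $X$. Let $I_{ab}$ be the mutual information of $X_a$ and $X_b$ under this law. Set

$$Y=\sum_{b\notin S_t}y_b,\qquad\Gamma=\sum_{a\ne b,\ \ a,b\notin S_t}I_{ab}.$$

Revealed bits are constant. Two bits in one hidden block have covariance at most one in absolute value. For bits in distinct hidden blocks $a,b$, Pinsker's inequality gives the bound $\sqrt{2I_{ab}}$.

Each bit occurs at most twice in $\zeta=X\#X_1\cdots X_{N-1}$, and no bit of block $b$ occurs before position $k_b$. By Cauchy–Schwarz over pairs of blocks,

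$$
\sum_{i,i'\le j}|\operatorname{Cov}(\zeta_i,\zeta_{i'})|
\le4\big(1+\sqrt{2\Gamma}\big)\sum_{b\notin S_t,\ k_b\le j}|b|^2
\le4\big(1+\sqrt{2\Gamma}\big)\,Y\,(j/N)^{1/5}.
$$

Lemma 4.1 at $j=N+k$ now bounds each variance in (7) by $C(1+\sqrt\Gamma)Y/N^2$. Also $\sum_{b\notin S_t}|b|^2\le Y$. Hence

$$
sR(t)\le\frac C{N^2}\,\mathbb E\big[Y^2(1+\sqrt\Gamma)\big]\le\frac C{N^2}\sqrt{\mathbb EY^4}\,\big(1+\sqrt{\mathbb E\Gamma}\big).
$$

By (5), $\mathbb E\Gamma=-s^2\Phi'(t)$. To bound $\mathbb EY^4$, expand it and group the terms according to which of the four indices coincide. A class of $q\le4$ equal indices contributes a factor of at most $s\sum_by_b^q\le CsN$, by Lemma 4.2 and $y_b\ge1$. Since $sN\ge1$, we obtain $\mathbb EY^4\le C(sN)^4$. The claim follows. ∎

**Lemma 4.4 (Comparing two times).** *Let $t<t'$ and $\rho=R(t)+R(t')$. Then*

$$
\Lambda(t)-\Lambda(t')\le\rho+2\sqrt{\rho\,W(t')},\qquad
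\Phi(t)-\Phi(t')\le2\rho+2W(t').
$$

*Proof.* The function $\varphi_b=\log Q_b^{t'}-\log Q_b^t$ is $\mathcal F_{t'}^b$-measurable. Writing $\langle\cdot,\cdot\rangle$ for integration over $\{\pm1\}^b$, we have

$$
\Lambda(t)-\Lambda(t')=\sum_b\mathbb E\Big[\langle Q_b^{t'},\varphi_b\rangle+\langle\mu_b^{t'}-Q_b^{t'},\varphi_b\rangle\Big].
$$

Since $\langle Q_b^{t'},e^{-\varphi_b}\rangle=1$, Hoeffding's lemma bounds the first term by $\|\varphi_b\|_\infty^2/2$. Pinsker's inequality bounds the second by $\|\varphi_b\|_\infty\sqrt{2\,\mathrm{KL}(\mu_b^{t'}\|Q_b^{t'})}$. Moreover $\sum_b\mathbb E\|\varphi_b\|_\infty^2\le2\rho$, so Cauchy–Schwarz gives the first claim.

By (6) and $W(t)\ge0$, it follows that $\Phi(t)-\Phi(t')\le\big(\sqrt\rho+\sqrt{W(t')}\big)^2$. This gives the second claim. ∎

### 4.3 How much can each scale contribute?

*Proof of Theorem 3.1.*

**Choosing the times.** Let $m=\lfloor\log_4(N/4)\rfloor\ge1$. For each integer $\ell$ with $|\ell|\le m$, let $t_\ell$ minimise $-\Phi'$ on the interval

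$$\mathcal I_\ell=\Big\{t:\ 4^\ell\le\frac t{1-t}\le2\cdot4^\ell\Big\}.$$

Put $s_\ell=1-t_\ell$, $t_{m+1}=1$ and $\Delta_\ell=t_{\ell+1}-t_\ell$. Then $s_\ell\ge1/N$ for all $|\ell|\le m$, while $t_{-m}$ and $s_m$ are at most $32/N$.

For neighbouring indices in this range, the values $t_\ell$ are within an absolute constant factor of each other, and so are the values $s_\ell$. The derivative of $\log(t/s)$ is $1/(ts)$. Hence both $|\mathcal I_\ell|$ and $\Delta_\ell$ are within absolute constant factors of $t_\ell s_\ell$. Define

$$
r_\ell=\frac{t_\ell}{s_\ell}R(t_\ell),\qquad\omega_\ell=\Delta_\ell W(t_\ell),\qquad r=\sum_{|\ell|\le m}r_\ell,\qquad\omega=\sum_{|\ell|\le m}\omega_\ell .
$$

**The errors bound themselves.** Lemma 4.3 gives

$$r_\ell\le C\Big(1+t_\ell s_\ell\sqrt{-\Phi'(t_\ell)}\Big).$$

Since $-\Phi'\le N^2$, this shows that $r_{\pm m}\le C$. For $|\ell|<m$, the interval $\mathcal I_\ell$ lies in $[t_{\ell-1},t_{\ell+1}]$. The choice of $t_\ell$, the monotonicity of $\Phi$ and Lemma 4.4 give

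$$
-|\mathcal I_\ell|\,\Phi'(t_\ell)\le\Phi(t_{\ell-1})-\Phi(t_{\ell+1})\le2\big(R(t_{\ell-1})+R(t_{\ell+1})+W(t_{\ell+1})\big).
$$

Substituting, and using $ts\le t/s$, we obtain

$$r_\ell\le C\Big(1+\sqrt{r_{\ell-1}+r_{\ell+1}+\omega_{\ell+1}}\Big).$$

Sum over $\ell$ and apply Cauchy–Schwarz to get $r\le Cm+C\sqrt{mr}+C\sqrt{m\omega}$. Absorbing the middle term yields

$$
r\le C\big(m+\sqrt{m\omega}\big).\tag{8}
$$

**Bounding the entropy.** Since $\Phi$ is nonincreasing, (5) and (6) give

$$
H(X)\le Nt_{-m}+\sum_\ell\Delta_\ell\Phi(t_\ell)\le32+\sum_\ell\Delta_\ell\Lambda(t_\ell)-\omega.\tag{9}
$$

We have $\sum_\ell\Delta_\ell\le1$ and $\Lambda(t_m)\ge0$. Summation by parts therefore gives

$$
\sum_\ell\Delta_\ell\Lambda(t_\ell)\le\Lambda(t_m)+\sum_{\ell=-m}^{m-1}(t_{\ell+1}-t_{-m})\big(\Lambda(t_\ell)-\Lambda(t_{\ell+1})\big).
$$

Each coefficient in the last sum lies in $[0,t_{\ell+1}]$. Apply Lemma 4.4 and factor $t^2\rho W=(t\rho/s)(tsW)$. The $\ell$-th summand is then at most

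$$C(r_\ell+r_{\ell+1})+C\sqrt{(r_\ell+r_{\ell+1})\,\omega_{\ell+1}}.$$

The whole sum is thus at most $Cr+C\sqrt{r\omega}\le C'r+\omega/2$.

Next, $r_m\le C$ gives $R(t_m)\le C/N$, so $\Lambda(t_m)\le\Lambda_*+C$ by (6). Insert these bounds into (9), and use (4) and (8):

$$
\log Z_*=H(X)-\Lambda_*\le Cm+C\sqrt{m\omega}-\omega/2\le C'm .
$$

Since $m\le\log N$ and $Z_N(T)\le2Z_*$, the theorem follows. ∎

## 5 Conclusions

Veličković et al. showed that perplexity can overlook a copying error near a confidently copied string. We have shown that it overlooks almost the entire prompt, on all strings at once. Seeing the $N$-bit answer is worth $O(\log N)$ nats to a regular Transformer, and this order cannot be lowered. A low perplexity on a long copy benchmark therefore shows that the test strings are compressible, and a model with no access to the prompt could score essentially as well.

The result is asymptotic, and its constant depends on the weights and may be very large. The comparison model $Q_N$ knows $N$, and we do not claim that it is a Transformer or is efficiently computable. Like the continuity theorem, our bound does not cover sliding-window masks or attention scores that grow with the context.

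## References

- A. Ashikhmin, G. Kramer, S. ten Brink. Extrinsic information transfer functions: model and erasure channel properties. *IEEE Trans. Inf. Theory*, 2004.
- F. Barbero et al. Transformers need glasses! Information over-squashing in language tasks. *NeurIPS*, 2024.
- O. Bousquet, Y. Klochkov, N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.
- D. Chiang, P. Cholak. Overcoming a theoretical limitation of self-attention. *ACL*, 2022.
- L. Fang et al. What is wrong with perplexity for long-context language modeling? *ICLR*, 2025.
- A. Guo, T. Huang, C. Yang, Z. Li. Copying under repetition: from prefix matching to position hashing. arXiv:2610.26722, 2026.
- M. Hahn. Theoretical limitations of self-attention in neural sequence models. *TACL*, 2020.
- V. Jain, F. Koehler, A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. *STOC*, 2019.
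- S. Jelassi, D. Brandfonbrener, S. Kakade, E. Malach. Repeat after me: Transformers are better than state space models at copying. *ICML*, 2024.
- M. Meyer, M. Michelessa, C. Chaux, V. Y. F. Tan. How many different outputs can a Transformer generate? arXiv:2605.22223, 2026.
- A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommunications*, 2008.
- E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, 1978.
- H. Pasten, F. Urrutia, H. Jimenez, C. B. Calderon, C. Rojas, A. Kozachinskiy. Continuity and isolation lead to doubts or dilemmas in large language models. arXiv:2505.10606, 2025.
- P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Trans. Inf. Theory*, 1984.
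- Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 1987.
- P. Veličković, F. Barbero, C. Perivolaropoulos, S. Osindero, R. Pascanu. Perplexity cannot always tell right from wrong. arXiv:2601.22950, 2026.
- S. Xiang. A conditional no-hair theorem for Transformers: how language models forget their prompt. arXiv:2610.24133, 2026.

## A Proof of Lemma 4.1

Attention outputs are convex combinations of values. By induction over the layers, a single closed ball $B$ contains all position encodings and all hidden states, on inputs of every length. Define

$$\kappa_l(h,h',p)=w_l(h,h',p)\,\big(v_l(h),1\big),\qquad G_l\big((a,q),h\big)=F_l(a/q,h).$$

The map $\kappa_l$ is bounded and Lipschitz on $B^3$. The convex hull $D_l$ of $\kappa_l(B^3)$ is compact, and its last coordinate is bounded away from zero. So $G_l$ is Lipschitz on $D_l\times B$.

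Let $h_j^l(\sigma)$ be the layer-$l$ state at position $j$ on the random input $\zeta_1\cdots\zeta_{j-1}\sigma$. By causality,

$$h_j^l(\sigma)=G_l\big(V,h_j^{l-1}(\sigma)\big),$$

where

$$
V=\frac1j\Big[\kappa_l\big(h_j^{l-1}(\sigma),h_j^{l-1}(\sigma),p_l(j,j)\big)+\sum_{i<j}\kappa_l\big(h_i^{l-1}(\zeta_i),h_j^{l-1}(\sigma),p_l(i,j)\big)\Big].
$$

For each fixed token $\sigma$, put $\bar h_j^l(\sigma)=\mathbb Eh_j^l(\sigma)\in B$. Let

$$\delta_j^l=\sum_\sigma\|h_j^l(\sigma)-\bar h_j^l(\sigma)\|_{L^2}.$$

Then $\delta_j^0=0$. Bounding the term selected by $\zeta_i$ by the sum over all tokens also gives $\|h_i^l(\zeta_i)-\bar h_i^l(\zeta_i)\|_{L^2}\le\delta_i^l$.

Obtain $\bar V$ from $V$ by replacing every function $h_i^{l-1}(\cdot)$, $i\le j$, with $\bar h_i^{l-1}(\cdot)$. Since $\kappa_l$ is Lipschitz,

$$\|V-\bar V\|_{L^2}\le C\Big(\delta_j^{l-1}+\frac1j\sum_{i<j}\delta_i^{l-1}\Big).$$

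In $\bar V$, the diagonal term is deterministic, and the $i$-th summand is a bounded function of $\zeta_i$ alone. That summand therefore has the form $a_i+a_i'\zeta_i$, with deterministic vectors $a_i,a_i'$ and $|a_i'|\le C$. Hence

$$
\|\bar V-\mathbb E\bar V\|_{L^2}^2\le\frac C{j^2}\sum_{i,i'<j}|\operatorname{Cov}(\zeta_i,\zeta_{i'})|\le CAj^{-9/5}.
$$

Now compare $h_j^l(\sigma)$ with the constant $G_l\big(\mathbb E\bar V,\bar h_j^{l-1}(\sigma)\big)$, noting that $\mathbb E\bar V\in D_l$. The mean is the best constant approximation in $L^2$, so

$$
\delta_j^l\le C\Big(\delta_j^{l-1}+\frac1j\sum_{i<j}\delta_i^{l-1}+\sqrt A\,j^{-9/10}\Big).
$$

Since $j^{-1}\sum_{i\le j}i^{-9/10}\le10j^{-9/10}$, induction on $l$ gives $\delta_j^L\le C\sqrt A\,j^{-9/10}$. The readout $P$ is Lipschitz on $B$, and the lemma follows. ∎

## B Proof of Lemma 4.2

Put $x_0=\#$ and $Z'=\sum_x\prod_kf_k^x(x_k\mid x_{k-1})$. The definition of $f_k^x$ moves any probability of the stop symbol to the bit $-1$, so $Z_N(T)\le Z'$. Expanding each factor by (3) gives

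$$
Z'=\sum_{J}\sum_x\pi(J)\,2^{-|J|}\prod_{k\notin J}g_k^x(x_k\mid x_{k-1})=\sum_J\pi(J)\,Z_*(J).
$$

Here $\pi(J)=\varepsilon^{|J|}(1-\varepsilon)^{N-|J|}$, and $Z_*(J)$ is the sum $Z_*$ formed with the blocks of $J$.

Draw the pair $(x,J)$ with probability proportional to its term in the double sum. Given $x$, the events $k\in J$ are independent, with probabilities

$$\frac{\varepsilon/2}{f_k^x(x_k\mid x_{k-1})}\ge\frac\varepsilon2 .$$

For each $k$, consider the length of the block starting at $k$, taken to be zero if there is none. This length is stochastically dominated by a geometric variable with parameter $\varepsilon/2$, whose eighth moment is finite. Therefore

$$
\mathbb E\sum_by_b^4=\mathbb E\sum_b|b|^8(N/k_b)^{4/5}\le C\sum_{k=1}^N(N/k)^{4/5}\le5CN .
$$

By Markov's inequality, the family $\mathcal G$ of sets $J$ with $\sum_by_b^4\le10CN$ has probability at least $1/2$. Since $\pi$ is a probability distribution,

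$$
\frac{Z'}2\le\sum_{J\in\mathcal G}\pi(J)\,Z_*(J)\le\max_{J\in\mathcal G}Z_*(J).
$$

A maximising set $J$ has both required properties. ∎
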